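# Reinforcement Learning with Convex Constraints: Stationary Policies and Second-Order Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) under convex constraints can be reduced to a sequence of scalar-reward tasks. The reduction of Miryoosefi et al. (2019) returns a lottery over policies, drawn once and remembered for the whole episode, and its guarantee degrades linearly with the policy-evaluation error. We address both limitations. With the same oracles, the evaluation error enters only at second order whenever the target is infeasible or rounded, and this dependence is optimal. If the scalar solver can also be run on a simple wrapper of the environment, we obtain a single stationary policy at the dimension-free rate $1/\sqrt T$. This requires no model, density estimation or regularization, and it costs one factor of the effective horizon. Among reductions that average the solver's policies at every step, the full factor is necessary on the solver's error, and at least its square root is necessary on the rate.

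## 1 Introduction

Many requirements on an agent say that a vector of expected measurements should lie in a convex set $\mathcal C$. Miryoosefi, Brantley, Daumé III, Dudík and Schapire (2019) showed how to meet them using an ordinary RL solver. Suppose that long-term measurements have norm at most $R$, the solver has error $\epsilon_0$, and measurements can be estimated within $\epsilon_1$. Their main result, Theorem 3.3, is stated for cones. After $T$ solver calls, their algorithm ApproPO returns a mixed policy whose distance to $\mathcal C$ is at most

$$
v+\frac{R+\epsilon_1}{\sqrt T}+\epsilon_0+2\epsilon_1, \tag{1}
$$

where $v$ is the best achievable distance.

A mixed policy is not a map from states to action distributions, because the agent must remember which component it drew. Drawing a new component at every step would give such a map. However, it changes the states that are visited and can destroy the guarantee (§4).

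We give a two-phase algorithm, Relay (§3). The first phase finds a mixed policy. The second hands control over to a stationary policy in $T$ small portions, training each new component in an environment where the earlier ones already act. Both outputs have distance at most

$$
\sqrt{(v+3\kappa\epsilon_0)^2+48\kappa^2\bigl(\epsilon_1+R/\sqrt T\bigr)^2}. \tag{2}
$$

Here $\kappa=1$ for the mixed policy and $\kappa=1+1/(1-\gamma)$ for the stationary policy, where $\gamma$ is the discount factor.

Later reductions have improved ApproPO in other respects. Cai et al. (2021) obtain an $O(1/T)$ bound on the excess squared distance with exact oracles, storing only $d+1$ policies in dimension $d$. Zahavy et al. (2021) treat general convex objectives, and Miryoosefi and Jin (2022) bound the sample complexity. Cutting-plane methods give logarithmic dependence on accuracy in fixed dimension (Nemirovski et al., 2010; Halbey et al., 2026). All of these return mixtures.

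It is classical that every mixture has a stationary equivalent (Altman, 1999). The usual conversion needs the occupancy of each state under each component (Syed et al., 2008), which a black-box solver does not provide. Other methods obtain a single policy through entropy regularization or optimistic policy updates (Ying et al., 2022; Gladin et al., 2023; Ding et al., 2023; Moskovitz et al., 2023). They prescribe the inner objective or the update rule. To our knowledge, Relay is the first reduction to an arbitrary approximate solver of unregularized RL that returns a stationary policy on general state and action spaces.

Several ingredients are borrowed. The first phase is the Frank–Wolfe method (Frank and Wolfe, 1956), as applied by Cai et al.; only its error analysis is new. Quadratic error floors are familiar from biased gradient methods for strongly convex problems (Ajalloeian and Stich, 2020). The second phase chooses directions as in Blackwell (1956). Gradual replacement of one policy by another appears in conservative policy iteration (Kakade and Langford, 2002), Searn (Daumé III et al., 2009), and SMILe and forward training (Ross and Bagnell, 2010). Swamy et al. (2023) also train from states visited by a reference policy.

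This paper contributes: (1) a second-order bound in $\epsilon_1$ under the original oracles, for every closed convex target; (2) a stationary policy with the same form of guarantee, together with Markov and deterministic variants (§3); and (3) lower bounds on the costs involved (§4). The stationary result uses a stronger oracle than (1), and its horizon dependence in the $1/\sqrt T$ term is not shown to be tight.

## 2 Setup and preliminaries: Policies and oracles

Let $M$ be a Markov decision process (MDP) with standard Borel state and action spaces, initial distribution $\beta$ and discount factor $\gamma\in(0,1)$. Step $i$ produces a measurement $z_i\in\mathbb R^d$ with Euclidean norm $\|z_i\|\le B$. Put

$$
H=\frac1{1-\gamma},\qquad R=BH.
$$

A *strategy* $\sigma$ may randomize and use the whole history. Its long-term measurement is $Z(\sigma)=\mathbb E\sum_{i\ge0}\gamma^iz_i$. We distinguish three kinds of strategies.

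- A *stationary policy* draws its action from a distribution $\pi(\cdot\mid s)$.
- A *mixed policy* draws a stationary policy once and follows it throughout the episode.
- A *blend* of $\pi_1,\dots,\pi_T$ is the stationary policy $\sum_tq_t\pi_t(\cdot\mid s)$, for a probability vector $q$.

Fix a benchmark class $\Pi$ of strategies, and let $\mathcal U$ be the closed convex hull of $\{Z(\sigma):\sigma\in\Pi\}$. We call $\Pi$ *unrestricted* if it contains all strategies. In a finite MDP, this gives the same $\mathcal U$ as the class of deterministic stationary policies.

The target $\mathcal C$ is nonempty, closed and convex, and we can compute the projection $\Gamma_{\mathcal C}$ onto it. The goal is to approach

$$
v=\min_{u\in\mathcal U}\operatorname{dist}(u,\mathcal C).
$$

The second phase uses the *locked MDP* $M[\nu,p,\rho]$, where $\nu$ is a state distribution, $p\in[0,1)$, and $\rho$ is a stationary policy. Its state is a state of $M$ with a flag, *free* or *locked*. It starts at $s\sim\nu$ with a free flag. Each later step is independently locked with probability $p$. At a locked step, the agent's action is ignored and one drawn from $\rho$ is executed.

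Only free steps involve a decision, so stationary policies of a locked MDP can be identified with those of $M$. Taking $p=0$ and $\nu=\beta$ gives $M$ itself. We write $Z_{M'}$ for long-term measurements in $M'$.

**Best-response oracle.** Given $\|\lambda\|\le1$, $\mathrm{BestResponse}(\lambda,M')$ returns a stationary policy $\pi\in\Pi$ with

$$
\lambda\cdot Z_{M'}(\pi)\le\inf_{\sigma\in\Pi}\lambda\cdot Z_{M'}(\sigma)+\epsilon_0.
$$

This is scalar RL with reward $-\lambda\cdot z$. For unrestricted $\Pi$, the infimum is over all strategies of $M'$.

**Estimation oracle.** $\mathrm{Est}(\sigma,M')$ returns a vector within $\epsilon_1$ of $Z_{M'}(\sigma)$. Its errors may be adversarial. We project each answer onto the ball of radius $R$, which cannot increase its error.

With $M'=M$, these are the oracles of Miryoosefi et al. (2019).

## 3 Approach, algorithm, and analysis

Relay maintains a strategy with unknown measurement $x$, together with an estimate $\hat x$. In every round it queries the direction of the estimated residual:

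$$
r=\hat x-\Gamma_{\mathcal C}(\hat x),\qquad
\lambda(\hat x)=r/\|r\|,
$$

with $\lambda(\hat x)=0$ when $r=0$.

The analysis has two parts. A corrected potential cancels the first-order effect of estimation errors (§3.1). A sequence of hybrid strategies then turns a mixed policy into a blend, through small steps that barely move along the queried direction (§3.2).

### 3.1 A potential that cancels estimation error

Let $u^*\in\mathcal U$ and $c^*\in\mathcal C$ be a closest pair, and put $y=u^*-c^*$, so that $\|y\|=v$. Define

$$
P(x,\hat x)=\operatorname{dist}(\hat x,\mathcal C)^2-v^2+2y\cdot(x-\hat x).
$$

The algorithm does not need to know $y$ or $P$.

**Lemma 3.1.** *Write $P=P(x,\hat x)$.*

*(a) If $x\in\mathcal U$, then $P\ge\|r-y\|^2$ and*

$$
\operatorname{dist}(x,\mathcal C)^2\le v^2+\bigl(\sqrt P+\|x-\hat x\|\bigr)^2.
$$

*(b) For all vectors $x,\hat x,g,\hat g$ and all $w\ge0$,*

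$$
P(x+wg,\hat x+w\hat g)\le P+2w\bigl[r\cdot g+(r-y)\cdot(\hat g-g)\bigr]+w^2\|\hat g\|^2.
$$

The proof is in Appendix A. In part (b), the estimation error is multiplied by $r-y$, whose norm is at most $\sqrt P$ even when the residual itself is large.

### 3.2 Handing control to a stationary policy

Fix $T\ge2$ and a mixed policy $\bar\mu$. At the start of an episode, draw $\pi_0\sim\bar\mu$. Let $J_0,J_1,\dots$ be independent indices, uniform on $[T]=\{1,\dots,T\}$.

Given stationary policies $\pi_1,\dots,\pi_t$, the *hybrid strategy* $\sigma_t$ acts as follows at step $i$:

- If $J_i\le t$, it uses $\pi_{J_i}$.
- Otherwise it uses $\pi_L$, where $L=\max\bigl(\{0\}\cup\{J_k:k<i,\ J_k\le t\}\bigr)$.

Thus $\sigma_0=\bar\mu$, and $\sigma_T$ is the uniform blend of $\pi_1,\dots,\pi_T$. The intermediate hybrids use memory, but the last one does not.

Consecutive hybrids agree until index $t$ first appears. The following *handover experiment* samples that moment with the appropriate discounting.

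1. Put $\gamma'=\gamma(1-1/T)$, and draw $\tau\ge0$ with $\Pr(\tau=i)=(1-\gamma')(\gamma')^i$.
2. Set $J_\tau=t$. Draw earlier indices uniformly from $[T]\setminus\{t\}$ and later indices uniformly from $[T]$.
3. Run $\sigma_{t-1}$ with these indices until it reaches $s_\tau$.

Let $\nu_t$ be the law of $s_\tau$. Let $a_t$ and $b_t$ be the expectations of $\sum_{k\ge0}\gamma^kz_{\tau+k}$ when the episode continues with $\sigma_t$ and $\sigma_{t-1}$, respectively. Define

$$
M_t=M\Bigl[\nu_t,\ \frac{t-1}T,\ \frac1{t-1}\sum_{j=1}^{t-1}\pi_j\Bigr],
\qquad
w=\frac1{T(1-\gamma')}\le\frac HT.
$$

There are no locks when $t=1$. Note that $M_t$ does not depend on $\pi_t$.

**Lemma 3.2.** *We have $Z(\sigma_t)-Z(\sigma_{t-1})=w(a_t-b_t)$. Moreover, $a_t=Z_{M_t}(\pi_t)$, and $b_t$ is the long-term measurement of some strategy in $M_t$.*

The proof is in Appendix B. Consequently, a best response to $\lambda$ in $M_t$ over the unrestricted class satisfies $\lambda\cdot(a_t-b_t)\le\epsilon_0$.

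### 3.3 Algorithm and main result

> **Algorithm 1: Relay**
>
> Initialize $\hat x=0$.
>
> **Phase 1.** For $t=1,\dots,T$, with $\alpha=2/(t+1)$:
> 1. Set $\pi\leftarrow\mathrm{BestResponse}(\lambda(\hat x),M)$ and $\hat z\leftarrow\mathrm{Est}(\pi,M)$.
> 2. Set $\bar\mu\leftarrow(1-\alpha)\bar\mu+\alpha\delta_\pi$ and $\hat x\leftarrow(1-\alpha)\hat x+\alpha\hat z$.
>
> **Phase 2.** For $t=1,\dots,T$:
> 1. Set $\pi_t\leftarrow\mathrm{BestResponse}(\lambda(\hat x),M_t)$.
> 2. Obtain estimates $\hat a_t,\hat b_t$ of $a_t,b_t$ with two calls to Est.
> 3. Set $\hat x\leftarrow\hat x+w(\hat a_t-\hat b_t)$.
>
> **Return** the mixed policy $\bar\mu$ and the stationary policy $\bar\pi(\cdot\mid s)=\frac1T\sum_t\pi_t(\cdot\mid s)$.

The algorithm needs no knowledge of $v$, $\epsilon_0$ or $\epsilon_1$.

**Theorem 3.3.** *Let $\mathcal C$ be a nonempty closed convex set, and let $T\ge2$.*

*(a) For any class $\Pi$, Phase 1 queries only $M$ and returns a mixed policy with*

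$$
\operatorname{dist}(Z(\bar\mu),\mathcal C)^2\le
v^2+\Bigl(\epsilon_1+\sqrt{(\epsilon_0+\epsilon_1)^2+2\epsilon_0v+16R^2/T}\Bigr)^2. \tag{3}
$$

*In particular, its distance is at most (2) with $\kappa=1$.*

*(b) If $\Pi$ is unrestricted, then with $\kappa=1+H$ the stationary policy satisfies*

$$
\operatorname{dist}(Z(\bar\pi),\mathcal C)^2\le
(v+3\kappa\epsilon_0)^2+48\kappa^2\bigl(\epsilon_1+R/\sqrt T\bigr)^2. \tag{4}
$$

The proof is in Appendix C.

By the triangle inequality in the plane, (3) gives distance at most $v+\epsilon_0+2\epsilon_1+4R/\sqrt T$. It therefore recovers (1), apart from the constant on $1/\sqrt T$. When $v>0$, the excess distance of either output is at most

$$
3\kappa\epsilon_0+\frac{24\kappa^2(\epsilon_1+R/\sqrt T)^2}{v}.
$$

For the mixed policy, excess error $\epsilon$ thus needs estimation accuracy of order $\sqrt{\epsilon v}$, compared with $\epsilon$ in (1). The same gain holds for feasible problems with a rounded target, such as a ball around a desired visitation vector.

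**Corollary 3.4.** *Suppose $\mathcal C=\{x:\operatorname{dist}(x,\mathcal C_0)\le\varrho\}$ for a closed convex set $\mathcal C_0$ and some $\varrho>0$, and suppose $\mathcal C$ meets $\mathcal U$. Run Relay with target $\mathcal C_0$. Under the respective assumptions of Theorem 3.3, each output has distance to $\mathcal C$ at most*

$$
3\kappa\epsilon_0+\frac{24\kappa^2(\epsilon_1+R/\sqrt T)^2}{\varrho}.
$$

*Proof.* The optimal distance to $\mathcal C_0$ is at most $\varrho$, and $\operatorname{dist}(x,\mathcal C)=(\operatorname{dist}(x,\mathcal C_0)-\varrho)_+$. Apply (2) and $\sqrt{a^2+b}\le a+b/(2a)$. ∎

### 3.4 Removing the locks or the randomization

Locks are unnecessary if the policy may depend on the step number. It then suffices to solve the original MDP from other initial distributions. A planner that is $\epsilon_0$-optimal from every state does this automatically.

**Theorem 3.5.** *Let $\Pi$ be unrestricted, and suppose both oracles are available for $M$ with arbitrary initial distributions. With at most $2T+\lceil H\ln T\rceil$ best-response calls, one can find a Markov policy whose distance to $\mathcal C$ is at most (2), with $\kappa=1+H$, plus $2R/T$. At each step it plays a blend whose weights depend only on the step number.*

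The proof is in Appendix D. If the state contains the step number, this policy is stationary.

Stationarity also lets us remove all randomization when the transitions are diffuse.

**Proposition 3.6.** *Suppose the state space is countable, and every initial and transition probability is at most $p_{\max}$. Independently for each state, draw $f(s)\sim\bar\pi(\cdot\mid s)$ once. The deterministic stationary policy $f$ satisfies*

$$
\mathbb E\|Z(f)-Z(\bar\pi)\|^2\le24H^2R^2p_{\max}.
$$

The proof is in Appendix E.

### 3.5 Practical implementation of the oracles

The MDP $M_t$ can be simulated with ordinary episodic access to $M$. Its reset operation runs the handover experiment up to $s_\tau$, which takes at most $H$ steps in expectation. Its step operation sometimes substitutes the action of a stored policy. Continuing the experiment gives samples of $a_t$ and $b_t$. No reset to a chosen state is needed.

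Locking also preserves common model classes. A tabular MDP with $S$ states becomes one with $2S$ states. A linear MDP with features $\phi(s,a)$ remains linear in the same dimension: at locked states, use the feature $\mathbb E_{a'\sim\rho(\cdot\mid s)}\phi(s,a')$.

## 4 Lower bounds

A *reduction* is a possibly randomized algorithm that learns about $M$ only through the oracles. Its lock policies are blends of earlier answers. The strategies it uses for estimation, or to generate initial distributions, choose among the actions proposed by earlier answers. A *blending reduction* outputs a blend of its answers, with arbitrary weights.

**Theorem 4.1.** *Let $H\ge6$ be an integer and let $\Pi$ be unrestricted.*

*(a) For any $v\ge0$, any $\epsilon_1\le1$ and any reduction, there is an instance with optimal distance $v$ and $\epsilon_0=0$ on which the output has distance at least $\sqrt{v^2+\epsilon_1^2}$ with probability at least $1/2$.*

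*The remaining statements concern blending reductions and instances with $v=\epsilon_1=0$.*

*(b) If best responses are available only for $M$ with its own initial distribution, there is an instance with $\epsilon_0=0$ on which every output has distance at least $R/3$.*

*(c) For any $\epsilon_0\le1/H$, there is an instance with $B=\sqrt2$ on which every output has distance at least $H\epsilon_0/3$, even after arbitrarily many queries on locked MDPs.*

*(d) For any $\epsilon_0>0$, any $T\ge H^2$ and any reduction making at most $T$ best-response queries on locked MDPs, there is an instance on which the output has distance at least $\frac R8\sqrt{H/T}$ with probability at least $1/2$.*

The proof is in Appendix F. Part (a) matches the dependence of (3) on $\epsilon_1$ up to a constant. For blends, part (b) shows that the original oracle must be strengthened, and part (c) matches the factor on $\epsilon_0$ in (4). Part (d) matches the exponent of $T$ but leaves a gap of $\sqrt H$.

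## 5 Conclusion

A scalar RL solver can meet convex constraints with one stationary policy, provided each component is trained in the presence of the earlier ones. The potential behind this result also shows that estimation error has only a second-order effect on infeasible or rounded targets. For stationary policies, the optimal coefficient of $R/\sqrt T$ remains open between the orders $\sqrt H$ and $H$. We also do not know whether the horizon factor on $\epsilon_1$ is necessary.

## A Proof of Lemma 3.1

Let $c=\Gamma_{\mathcal C}(\hat x)$, so that $r=\hat x-c$.

For (a), optimality of the closest pair gives

$$
m:=y\cdot(x-c-y)=y\cdot(x-u^*)+y\cdot(c^*-c)\ge0.
$$

Expanding the definition gives $P=\|r-y\|^2+2m$, which proves the first claim. With $\delta=\|x-\hat x\|$,

$$
\begin{aligned}
\operatorname{dist}(x,\mathcal C)^2
&\le\|x-c\|^2=v^2+2m+\|x-c-y\|^2\\
&\le v^2+2m+(\|r-y\|+\delta)^2
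\le v^2+(\sqrt P+\delta)^2.
\end{aligned}
$$

For (b), comparison with the same point $c$ gives

$$
\operatorname{dist}(\hat x+w\hat g,\mathcal C)^2\le\|r\|^2+2w\,r\cdot\hat g+w^2\|\hat g\|^2.
$$

The linear part of $P$ changes by $2w\,y\cdot(g-\hat g)$. Adding the two contributions proves the claim. ∎

## B Proof of Lemma 3.2

Run $\sigma_t$ and $\sigma_{t-1}$ with common randomness. They agree before the first occurrence of index $t$, which is at step $i$ with probability $T^{-1}(1-1/T)^i$. Given this event, the indices have the law used in the handover experiment conditioned on $\tau=i$.

Let $D_i$ be the conditional expected difference between the two values of $\sum_k\gamma^kz_{i+k}$. Then

$$
Z(\sigma_t)-Z(\sigma_{t-1})
=\frac1T\sum_{i\ge0}(\gamma')^iD_i
=w\,\mathbb E D_\tau
=w(a_t-b_t).
$$

From step $\tau$ on, call a step locked if its index is less than $t$. Step $\tau$ is free, and later steps are independently locked with probability $(t-1)/T$. At a locked step, both hybrids use a fresh uniform choice among $\pi_1,\dots,\pi_{t-1}$. Both continuations therefore evolve according to $M_t$.

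Once index $t$ has appeared, $\sigma_t$ has $L=t$ forever. It uses $\pi_t$ at every free step, so $a_t=Z_{M_t}(\pi_t)$.

The continuation of $\sigma_{t-1}$ chooses its free actions using past information, including past indices. Conditionally on all that information and the current flagged state and action, the transition and measurement have the laws prescribed by $M_t$. Following Derman and Strauch (1966), define a strategy of $M_t$ whose action at step $k$ has this continuation's conditional law given the current flagged state. By induction on $k$, the two processes have the same state–action marginals. That strategy therefore has long-term measurement $b_t$. ∎

## C Proof of Theorem 3.3

### C.1 Phase 1

Let $x_t$ be the true measurement of the mixture after round $t$, let $\hat x_t$ be its estimate, and put $P_t=P(x_t,\hat x_t)$. Set $x_0=\hat x_0=0$. The first step size is one, so $x_t\in\mathcal U$ and $\|x_t-\hat x_t\|\le\epsilon_1$ for all $t\ge1$.

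Consider round $t$. Write $x=x_{t-1}$, $\hat x=\hat x_{t-1}$ and $c=\Gamma_{\mathcal C}(\hat x)$, and let $u$ be the true measurement of the returned policy. Apply Lemma 3.1(b) with $g=u-x$, $\hat g=\hat z-\hat x$ and weight $\alpha$. The bracket in that lemma equals

$$
r\cdot(u-\hat x)-y\cdot(x-\hat x)+(r-y)\cdot(\hat z-u).
$$

The oracle gives $r\cdot u\le r\cdot u^*+\epsilon_0\|r\|$, and the projection gives $r\cdot(c^*-c)\le0$. Since $u^*-\hat x=y+(c^*-c)-r$,

$$
r\cdot(u-\hat x)\le r\cdot y-\|r\|^2+\epsilon_0\|r\|.
$$

Put $e=\|r-y\|$, so that $\|r\|\le v+e$. Direct expansion shows

$$
2\bigl[r\cdot y-\|r\|^2-y\cdot(x-\hat x)\bigr]=-P_{t-1}-e^2.
$$

Using $\|\hat g\|\le2R$, we obtain

$$
\begin{aligned}
P_t
&\le(1-\alpha)P_{t-1}+\alpha\bigl[2\epsilon_0v+2(\epsilon_0+\epsilon_1)e-e^2\bigr]+4R^2\alpha^2\\
&\le(1-\alpha)P_{t-1}+\alpha K+4R^2\alpha^2,
\end{aligned}
$$

where $K=2\epsilon_0v+(\epsilon_0+\epsilon_1)^2$. Subtract $K$ and multiply by $t(t+1)$ to get

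$$
t(t+1)(P_t-K)\le(t-1)t(P_{t-1}-K)+16R^2.
$$

Summing over $t$ gives

$$
P_T\le K+16R^2/T. \tag{5}
$$

Lemma 3.1(a) now proves (3).

### C.2 Phase 2

We allow unequal weights so that the argument also covers Theorem 3.5.

**Lemma C.1.** *Let $(x_0,\hat x_0)$ now denote the pair at the end of Phase 1. Suppose that*

$$
x_t=x_{t-1}+w_tg_t\in\mathcal U,\qquad
\hat x_t=\hat x_{t-1}+w_t\hat g_t,
$$

*where*

$$
\lambda(\hat x_{t-1})\cdot g_t\le\epsilon_0,\qquad
\|\hat g_t-g_t\|\le2\epsilon_1,\qquad
\|\hat g_t\|\le2R.
$$

*If $w_t\ge0$, $\sum_tw_t\le H$ and $\sum_tw_t^2\le H^2/T$, then the last $x_t$ has distance to $\mathcal C$ at most (2) with $\kappa=1+H$.*

*Proof.* Put $P_t=P(x_t,\hat x_t)$ and $k=\epsilon_0+2\epsilon_1$. By Lemma 3.1(a), the residual in round $t$ satisfies $\|r-y\|\le\sqrt{P_{t-1}}$, and hence $\|r\|\le v+\sqrt{P_{t-1}}$. Lemma 3.1(b) gives

$$
P_t\le P_{t-1}+2kw_t\sqrt{P_{t-1}}+2\epsilon_0vw_t+4R^2w_t^2.
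$$

Define

$$
W_t=\sum_{j\le t}w_j,\qquad
Q_t=P_0+2\epsilon_0vW_t+4R^2\sum_{j\le t}w_j^2.
$$

We claim that $\sqrt{P_t}\le kW_t+\sqrt{Q_t}$. This holds at $t=0$. If it holds at $t-1$, then

$$
\begin{aligned}
P_t&\le\bigl(\sqrt{P_{t-1}}+kw_t\bigr)^2+Q_t-Q_{t-1}\\
&\le\bigl(kW_t+\sqrt{Q_{t-1}}\bigr)^2+Q_t-Q_{t-1}
\le\bigl(kW_t+\sqrt{Q_t}\bigr)^2.
\end{aligned}
$$

The final estimation error is at most $(1+2H)\epsilon_1$. By (5) and Lemma 3.1(a), the final squared distance is at most $v^2+E^2$, where

$$
\begin{aligned}
E&=H(\epsilon_0+2\epsilon_1)+(1+2H)\epsilon_1
+\sqrt{(\epsilon_0+\epsilon_1)^2+2\kappa\epsilon_0v+(16+4H^2)R^2/T}\\
&\le\kappa\epsilon_0+\sqrt{2\kappa\epsilon_0v}+4\kappa\bigl(\epsilon_1+R/\sqrt T\bigr).
\end{aligned}
$$

Using $(a+b+c)^2\le3(a^2+b^2+c^2)$, we conclude that

$$
v^2+E^2\le(v+3\kappa\epsilon_0)^2+48\kappa^2\bigl(\epsilon_1+R/\sqrt T\bigr)^2. \qquad\blacksquare
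$$

The expression in parentheses in (3) obeys the same upper bound as $E$, with $\kappa=1$. This proves the last sentence of Theorem 3.3(a).

For part (b), take $x_t=Z(\sigma_t)$, $w_t=w$, $g_t=a_t-b_t$ and $\hat g_t=\hat a_t-\hat b_t$. Every $x_t$ lies in $\mathcal U$ because $\Pi$ is unrestricted. Lemma 3.2 gives the recursion for $x_t$ and, with the best-response guarantee, the inequality $\lambda(\hat x_{t-1})\cdot g_t\le\epsilon_0$. The estimation oracle gives the two norm bounds, and $w\le H/T$ gives the weight bounds. Since $\sigma_T=\bar\pi$, Lemma C.1 proves (4). ∎

## D Proof of Theorem 3.5

Run Phase 1. Put $n=\lceil H\ln T\rceil$ and $T_i=\lceil\gamma^iT/H\rceil$ for $0\le i<n$, so that $\sum_iT_i\le T+n$.

Divide the indices $1,\dots,\sum_iT_i$ into consecutive blocks $I_i$ of sizes $T_i$. Draw $J_i$ independently and uniformly from $I_i$, and set $J_i=\infty$ for $i\ge n$. Define the hybrids by the rule of §3.2.

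For $t\in I_i$, the hybrids $\sigma_t$ and $\sigma_{t-1}$ differ only when $J_i=t$. On that event, $\sigma_t$ follows $\pi_t$ from step $i$ on, because all later indices exceed $t$. Hence

$$
Z(\sigma_t)-Z(\sigma_{t-1})=w_t(a_t-b_t),\qquad w_t=\gamma^i/T_i.
$$

Here $a_t$ is the measurement of $\pi_t$ in $M$ started from the law of $s_i$. As in Appendix B, $b_t$ is the measurement of another strategy from that law. The law depends only on policies in earlier blocks.

Run Phase 2 with these initial distributions and weights, and without locks. We have

$$
\sum_tw_t\le H,\qquad
\sum_tw_t^2=\sum_i\frac{\gamma^{2i}}{T_i}\le\frac{H^2}T,
$$

so Lemma C.1 applies.

At each step $i<n$, the last hybrid plays the uniform blend indexed by $I_i$. Replace its behavior from step $n$ on by $\pi_1$. This makes it Markov and changes its measurement by at most $2R\gamma^n\le2R/T$. ∎

## E Proof of Proposition 3.6

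Draw independent times $I,I'$, each equal to $i$ with probability $(1-\gamma)\gamma^i$. Given $f$, run two independent episodes through these times. Put

$$
Y=Hz_I-Z(\bar\pi),\qquad Y'=Hz'_{I'}-Z(\bar\pi).
$$

Then $\mathbb E[Y\cdot Y']=\mathbb E\|Z(f)-Z(\bar\pi)\|^2$ and $|Y\cdot Y'|\le4R^2$.

Reveal each value $f(s)$ only when it is first needed. Until a state repeats, within or between the episodes, the experiment can be coupled exactly with two independent episodes of $\bar\pi$. For those episodes the expected inner product is zero.

The number of visited states is $N=I+I'+2$, and $\mathbb EN^2\le6H^2$. A repetition therefore has probability at most

$$
p_{\max}\,\mathbb E\binom N2\le3H^2p_{\max}.
$$

On that event the two inner products differ by at most $8R^2$, which proves the bound. ∎

## F Proof of Theorem 4.1

### F.1 Estimation error

Take $\mathcal C=\{0\}$ and a single-state MDP with two actions. Their long-term measurements are $(v,b+1)$ and $(v,b-1)$, where $b\in\{-\epsilon_1,\epsilon_1\}$. The optimal distance is $v$.

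The best action does not depend on $b$, and Est may answer as if $b=0$. The output thus has measurement $(v,b+m)$, where the law of $m$ does not depend on $b$. For every $m$, one of the two signs of $b$ gives $|b+m|\ge\epsilon_1$. Some fixed sign therefore does so with probability at least $1/2$. ∎

### F.2 The original oracle does not suffice

There are four states: start, $+$, $-$ and trap. The actions are $+$ and $-$.

- At the start, an action leads to the state of the same name and gives measurement zero.
- At state $\pm$, the matching action stays there and gives $(\pm1,0)$. The other action gives $(0,1)$ and enters the trap.
- The trap gives $(0,1)$ forever.

Here $R=H$, and $\mathcal U$ is the triangle with vertices $(\pm(H-1),0)$ and $(0,H-1)$. It contains the target $\mathcal C=\{0\}$. An exact oracle may always return one of three policies: always $+$, always $-$, or a policy that takes the nonmatching action at both signed states.

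In any blend of these, the two probabilities of staying sum to at most one. Suppose that the one at state $-$ is at most $1/2$; the other case is symmetric. Let $n_+,n_-,n_0$ be the expected discounted counts of the measurements $(1,0)$, $(-1,0)$ and $(0,1)$. They sum to $H-1$, and $n_-\le\sum_{k\ge1}2^{-k}=1$. Therefore

$$
\|Z\|\ge\frac{n_+-n_-+n_0}{\sqrt2}\ge\frac{H-3}{\sqrt2}\ge\frac R3. \qquad\blacksquare
$$

### F.3 The factor on the solver's error

Use coordinates $e_0,e_1,\dots,e_H$. A state is a set $S\subseteq[H]$, initially empty. For each $j\in[H]$ there are three actions:

| Action | Measurement | Next state |
|---|---|---|
| $(j,\text{none})$ | $e_j$ | $S$ |
| $(j,\text{once})$ | $e_j+\epsilon_0\mathbf 1\{j\notin S\}e_0$ | $S\cup\{j\}$ |
| $(j,\text{full})$ | $e_j+e_0$ | $S$ |

The target is $\{\sum_{j=1}^He_j\}$. Choosing uniformly among the "none" actions attains it.

Given $\lambda$, let $j$ minimize $\lambda_j$ over $[H]$. The oracle returns the constant policy $(j,\text{once})$ if $\lambda_0\ge0$, and $(j,\text{full})$ otherwise.

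These answers are valid from every state of every permitted locked MDP. All lock policies are state-independent, so the choice of $j$ is optimal for coordinates $1,\dots,H$. It remains to check coordinate zero.

- If $\lambda_0\ge0$, that coordinate is minimized by using "none" at all free steps. The returned policy changes only the time at which $j$ enters $S$, which costs at most $\epsilon_0$.
- If $\lambda_0<0$, "full" maximizes that coordinate at each free step and removes no contribution from a later locked step.

Consider an output blend that gives total probability $q_j$ to index $j$, so that $Z_j=Hq_j$. A "once" action with probability $q$ contributes

$$
\frac{\epsilon_0q}{1-\gamma(1-q)}\ge\epsilon_0\frac{Hq}{1+Hq}
$$

to $Z_0$. A "full" action with probability $q$ contributes $Hq$, which is at least as large. Since $x/(1+x)$ is subadditive,

$$
Z_0\ge\epsilon_0\sum_{j=1}^H\frac{Hq_j}{1+Hq_j}.
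$$

If some $Hq_j<1/2$, the distance exceeds $1/2\ge H\epsilon_0/3$. Otherwise $Z_0\ge H\epsilon_0/3$. ∎

### F.4 The number of calls

**The instance.** Let $\theta_1,\dots,\theta_T$ be a uniformly random orthonormal system in $\mathbb R^d$, with $d$ chosen below. The state consists of a set $S\subseteq[T]$, initially empty, and a step counter capped at $H$.

During the first $H$ steps the measurement is zero, and the agent may either add one item to $S$ or remain idle. Afterwards $S$ is frozen, and every measurement equals $H^{-1/2}\sum_{j\in S}\theta_j$. Thus $B=1$ and $R=H$. Remaining idle attains the target $\mathcal C=\{0\}$.

**The oracle.** We maintain the property that the $k$th answer uses only items in $[k]$ and depends on $S$ only through $S\cap[k-1]$.

At call $t$, replace $\lambda\cdot\theta_j$ by zero for all $j\ge t$. The resulting locked problem depends on $S$ only through $S\cap[t-1]$. Its effective choices are to add a missing item $j<t$ or to pass. Take a deterministic stationary policy that is optimal from every state of this finite problem. Return it, implementing every pass by adding item $t$. This preserves the stated property.

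Under these answers and exact estimation, query $\lambda_t$ depends on the random system only through $\theta_1,\dots,\theta_{t-1}$. Hence

$$
\mathbb E(\lambda_t\cdot\theta_j)^2\le\frac1{d-T}\qquad(j\ge t).
$$

For large enough $d$, Markov's inequality and a union bound show that, with probability at least $1/2$, all these inner products have magnitude at most $\epsilon_0/(2H^{3/2})$.

On this event, the replacement changes the scalar value of any strategy by at most $\epsilon_0/2$, so all answers are valid. If the bound ever fails, the oracle switches to exact answers. By averaging, there is a fixed orthonormal system for which the event has probability at least $1/2$.

**The output.** On this event, consider a blend with weights $q_t$. Let $p_j$ be the probability that item $j$ belongs to the final set. Since $\gamma^H\ge1/4$,

$$
\|Z\|=\frac{\gamma^HR}{\sqrt H}\|p\|\ge\frac R{4\sqrt H}\|p\|.
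$$

If some $p_j\ge1/2$, then $\|p\|\ge1/2\ge H/(2\sqrt T)$, because $T\ge H^2$.

Otherwise, one of the first $H$ steps can fail to enlarge $S$ only if it selects an answer $t$ whose own item $t$ is already present. At each step this has probability at most $\sum_tq_tp_t\le1/2$. Hence $\sum_jp_j\ge H/2$, and Cauchy–Schwarz again gives $\|p\|\ge H/(2\sqrt T)$.

In both cases $\|Z\|\ge\frac R8\sqrt{H/T}$. ∎
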